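# Error-driven ranking with relaxation and the acquisition of phonotactics: Restrictiveness under noise and beyond $\mathscr F$-simple patterns

Claude

*Autonomous unpublished manuscript*

A child must work out which sound patterns the ambient language excludes without ever being told that a form is excluded. In the *error-driven* model, the child begins with a maximally strict grammar and loosens it a little whenever it rejects a form just heard. The model is *restrictive* if it does not end up accepting illicit forms. What a child hears, however, includes slips and misperceptions, and these loosen the grammar too. Section 1 describes the model within Optimality Theory (OT; Prince and Smolensky 2004). It adds two ingredients to the usual re-ranking rule: a margin, and a slow *relaxation* of the ranking values towards their resting state.

Magri (2013a) proves restrictiveness for the usual rule under three mild assumptions on the typology and three substantive conditions:

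- The data contain no illicit forms.
- The markedness constraints start high, and the faithfulness constraints are never promoted close to that height.
- The target is *$\mathscr F$-simple*, that is, indifferent to the relative ranking of the faithfulness constraints.

Section 2 reviews this theorem and shows that it fails at every positive noise rate. Section 3 places the $\mathscr F$-simple patterns at level $d=0$ of a hierarchy of *$d$-simple* patterns. The hierarchy exhausts the typology when all faithfulness constraints are *reversible*, as the usual IDENT constraints are.

The main result is theorem 2 in section 4. It keeps the assumptions on the typology and shows that the modified rule learns every $d$-simple pattern exactly, from noisy data, from any initial state, and with no hypothesis on the height of the faithfulness constraints. The data may be adversarial, provided that, up to bounded bursts, noise arrives at rate at most $\varepsilon$ and evidence against each overly strict grammar at rate at least $\gamma$. The parameters of the rule must be set according to these bounds. Without promotion, every $\varepsilon<\gamma$ is tolerated. With calibrated promotion, an explicit smaller rate is tolerated.

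For $\mathscr F$-simple targets, the learner stores one ranking vector. In general it stores $N\le\sum_{i\le d}\binom ki$ of them, where $k$ is the number of faithfulness constraints. On noise-free data, the extension to $d$-simple patterns also holds for the unmodified rule, under Magri's height condition. Section 5 contains the proofs. Section 6 shows that no learner can always cope with $\varepsilon\ge\gamma$, and that $N/2-1$ mistakes are unavoidable in the worst case for deterministic learners.

## 1. The EDRA model with relaxation

There is a possibly infinite set of forms, used both as underlying and as surface forms. Each form $x$ has a candidate set $Gen(x)$ which contains $x$. There are $m\ge1$ markedness constraints $M(z)$ and a set $\mathscr F$ of $k\ge1$ faithfulness constraints $F(x,z)$. All take non-negative integer values, and $F(x,x)=0$.

A *ranking* $R$ is a total order $\gg$ on the constraints. Given two candidates of $x$, the highest constraint that distinguishes them is *decisive*, and the candidate with fewer violations of it *beats* the other. The unbeaten candidates are the *outputs* of $x$. The language $L(R)$ consists of all outputs of all forms. The following assumptions are those of Magri (2013a), who takes the first from Tesar (2008).

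**Assumption 1 (Surface-orientedness)** *For every ranking $R$, a form belongs to $L(R)$ if and only if it is an output of itself.* ■

**Assumption 2 ($\mathscr F$-discernibility)** *If $z\in Gen(x)$ and $z\ne x$, then $F(x,z)>0$ for some $F\in\mathscr F$.* ■

**Assumption 3 (Symmetry)** *$z\in Gen(x)$ if and only if $x\in Gen(z)$.* ■

A *pair* $(y,z)$ consists of a form $y$, taken as both underlying form and winner, and a loser $z\in Gen(y)\setminus\{y\}$. A constraint is *winner-preferring* if it assigns fewer violations to $y$ than to $z$, and *loser-preferring* if it assigns more. Only markedness constraints can be loser-preferring. A ranking *rejects* the pair if the decisive constraint is loser-preferring. By assumption 1, $y\in L(R)$ exactly when $R$ rejects no pair $(y,z)$.

Learning proceeds in *trials* $t=0,1,\dots$. Trial $t$ supplies a form $y_t$, a set of losers $Z_t\subseteq Gen(y_t)\setminus\{y_t\}$, and a *plasticity* $\eta_t\in(0,1]$. The set $Z_t$ may be a singleton. If it contains every unfaithful candidate, the trial is *exhaustive*.

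The learner keeps a ranking value $\theta_t(C)$ for each constraint $C$. Its current ranking orders the constraints by decreasing value, with ties broken arbitrarily. The *resting value* of a markedness constraint is $\theta^{\rm init}>0$, and that of a faithfulness constraint is $0$.

Fix a *margin* $B\ge0$. Let $D_t$ be the set of constraints $M$ for which there is some $z\in Z_t$ such that $M$ is loser-preferring for $(y_t,z)$ and every constraint $C$ which is winner-preferring for that pair has $\theta_t(C)\le\theta_t(M)+B$. The values are updated in three steps.

(1) a. *Demotion.* Lower each constraint in $D_t$ by $\eta_t$.

  b. *Promotion.* Raise winner-preferring constraints by arbitrary non-negative amounts, whose total $P_t$ satisfies $P_t\le c\,\eta_t|D_t|$.

  c. *Relaxation.* Move each value towards its resting value, upwards by $\lambda\eta_t$ or downwards by $\mu\eta_t$, stopping if the resting value is reached.

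Here $\lambda,\mu>0$ and $0\le c<1$ are constants. I call this error-driven ranking algorithm (EDRA) the *relaxing EDRA*. It stores no past data.

The bound in (1b) is the calibration condition of Magri (2012). Suppose there is one loser, the plasticity is $1$, $\ell$ constraints are demoted, and $w$ constraints are promoted by $p$ each. Then the bound reads $p\le c\ell/w$. For instance, $p=\ell/(w+1)$ satisfies it with $c/(1-c)=m+k$.

The *classical EDRA* starts at the resting values, has $B=0$ and $\eta_t=1$, and omits (1c). It promotes only when $D_t\neq\emptyset$, by amounts that need not be calibrated.

The ideas behind the two additions are familiar. Prince and Tesar (2004) and Hayes (2004) argue that the bias for markedness over faithfulness must persist throughout learning, and they build it into batch algorithms. Step (1c) implements that bias as a form of weight decay. Margins are standard in perceptron learning (Krauth and Mézard 1987).

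## 2. The problem of restrictiveness under noise

Let $L$ be the target language. A learner is *consistent* if its language includes $L$, and *restrictive* if its language is included in $L$. The language $L$ is *$\mathscr F$-simple* if there is a partial ranking which orders no two faithfulness constraints and all of whose total refinements generate $L$. The closest earlier result is the following.

**Theorem 1 (Magri 2013a, theorem 3)** *Under assumptions 1–3, let a classical EDRA, with one loser per trial, be trained to convergence on forms of an $\mathscr F$-simple language $L$. If throughout the run*

(2) $\quad\theta_t(F)\le\theta^{\rm init}-m\quad$ *for every faithfulness constraint $F$,*

*then its final language is $L$.* ■

Magri (2014) shows how to tune the promotion amount so that the faithfulness constraints stay low. Magri and Kager (2015) study the choice of the loser. Both papers train the learner on licit forms.

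Noise has been studied through simulations by Boersma and Hayes (2001), and analytically by Magri (2016), who extends the convergence analysis of EDRAs to corrupted data. A bound on errors does not give restrictiveness, since a phonotactic learner that accepts everything makes no errors. I know of no earlier restrictiveness guarantee for an EDRA under a positive rate of noise.

For the classical EDRA there can be no such general guarantee. Albro (2000) already remarks that noise can make constraint demotion too permissive, and the smallest example shows why.

(3) Forms: [pa] and [ba], each a candidate of the other. Constraints: \*VOICE and IDENT.

Let the target be $\{\text{pa}\}$. The form [pa] triggers no update. Each stray [ba] demotes \*VOICE until it lies below IDENT, and nothing ever raises it again. After at most $\theta^{\rm init}+1$ strays, the learner accepts [ba] forever. This happens however rare the strays are and whatever the promotion amount is.

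Relaxation lets \*VOICE recover, but it needs the margin. Take the target $\{\text{pa},\text{ba}\}$, with $B=0$, unit plasticity and no promotion. Once \*VOICE is below IDENT it is no longer demoted, so relaxation lifts it back to IDENT again and again. The margin moves these oscillations away from the point where the two constraints cross.

## 3. $d$-simple phonotactic patterns

An example from Prince and Tesar (2004) shows what $\mathscr F$-simplicity leaves out. The forms are pa, ba, sa, za, apsa, apza, absa, abza, and candidates differ only in voicing. The ranking (4) generates the language $\{\text{pa, ba, sa, apsa, abza}\}$, in which [z] occurs only next to [b].

(4) AGREE $\gg$ IDENT[STOP-VOICING] $\gg$ \*[FRICATIVE-VOICING] $\gg$ IDENT[FRICATIVE-VOICING] $\gg$ \*[STOP-VOICING]

No ranking in which the two faithfulness constraints are adjacent generates this language. To exclude [za], such a ranking would have to place \*[FRICATIVE-VOICING] above both. Then [apsa], which violates no markedness constraint, would beat [abza]. One faithfulness constraint must therefore be set apart. The definition below counts how many must be.

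Call $F$ *reversible* if, whenever $z\in Gen(x)$, we have $F(x,z)=0$ exactly when $F(z,x)=0$. The usual IDENT constraints are reversible, while MAX and DEP are not. Fix $0\le d\le k-1$. Let $\mathscr S_d$ be the family of all sets of at most $d$ reversible faithfulness constraints, and put $N=|\mathscr S_d|$.

A ranking is *$d$-simple* if, for some $S\in\mathscr S_d$, the constraints in $\mathscr F\setminus S$ form an uninterrupted *block* below all members of $S$. A language is *$d$-simple* if some $d$-simple ranking generates it. The block may contain irreversible constraints.

The $0$-simple languages are exactly the $\mathscr F$-simple ones. Indeed, a partial ranking that orders no two faithfulness constraints has a $0$-simple refinement: list first the markedness constraints that dominate some faithfulness constraint, then $\mathscr F$, then the rest. Conversely, by assumption 2, a $0$-simple ranking rejects a pair exactly when the constraints above the block decide for the loser, so the order inside the block is immaterial.

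At the other end, if all faithfulness constraints are reversible, then every language in the typology is $(k-1)$-simple.

To learn $d$-simple languages, I use a *panel* with one copy of the EDRA for each $S\in\mathscr S_d$. Copy $S$ keeps values only for the constraints outside $S$. It discards every loser $z\in Z_t$ such that $F(y_t,z)>0$ for some $F\in S$. Its ranking $R^S_t$ has $S$ on top, followed by the other constraints in order of their values. The panel accepts a form when every copy does:

(5) $\quad L_t=\bigcap_{S\in\mathscr S_d}L(R_t^S).$

For $d=0$, the panel is a single EDRA and reversibility plays no role.

Intersecting consistent hypotheses is a standard way to learn from positive data (Natarajan 1987). Magri (2013a) also reports that phonotactic learning is easy, under mild assumptions, when the order of the faithfulness constraints is known. The panel is not told that order, and it ranges over subsets of $\mathscr F$ rather than over orders.

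## 4. Restrictiveness of the relaxing EDRA on $d$-simple phonotactic patterns

For a finite set $I$ of trials, write $\eta(I)=\sum_{t\in I}\eta_t$. With unit plasticity, this is the number of trials in $I$. Let $\varepsilon,\gamma\in[0,1]$ and $b\ge0$. A stream of trials is *$(\varepsilon,\gamma,b)$-adequate* for $L$ if every finite interval $I$ of trials satisfies both conditions in (6).

(6) a. $\eta(\{t\in I:y_t\notin L\})\le\varepsilon\,\eta(I)+b$.

  b. For every $d$-simple ranking $Q$ with $L\not\subseteq L(Q)$,
$$\eta(\{t\in I: y_t\in L\text{ and }Q\text{ rejects }(y_t,z)\text{ for some }z\in Z_t\})\ge\gamma\,\eta(I)-b.$$

Thus $\varepsilon$ bounds the rate of noise, $\gamma$ bounds the rate of evidence, and $b$ allows for bursts, as in the traffic bounds of Cruz (1991). The stream is otherwise arbitrary and may depend on the learner's state.

For exhaustive trials, (6b) says that any $d$-simple language which omits part of $L$ omits a share $\gamma$ of the data, counting only licit forms and allowing for bursts. Individual licit forms may be very rare, or may never occur.

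**Theorem 2** *Under assumptions 1–3, let $L$ be $d$-simple, and let the stream be $(\varepsilon,\gamma,b)$-adequate for $L$. Put $\kappa=c/(1-c)$ and $g=\min\{\mu,\gamma-\lambda\}$. Run a panel of relaxing EDRAs whose parameters satisfy*

(7) $\quad\varepsilon<\lambda,\qquad\kappa m\lambda<g,\qquad B\ge(1+\kappa m)(m+3)(b+2),\qquad\theta^{\rm init}=mB.$

*Let the starting values be arbitrary, and let $\Delta$ be their largest distance from the corresponding resting values. Then $L_t=L$ at every time $t$ with $\eta([0,t))\ge\tau$, where*

(8) $\quad\displaystyle\tau=\max\left\{\frac{\Delta}{\lambda-\varepsilon},\ \frac{(1+\kappa m)\,(\Delta+(m+1)B)}{g-\kappa m\lambda}\right\}.$ ■

Without promotion we have $\kappa=0$, and (7) can be met whenever $\varepsilon<\gamma$. Take $\lambda=(\varepsilon+\gamma)/2$, $\mu=1$, unit plasticity, and the least admissible margin. Starting from the resting values, the learner is exactly right at all times
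$$t\ge\frac{2(m+1)(m+3)(b+2)}{\gamma-\varepsilon},$$
even though the noise continues.

With promotion, (7) can be met whenever $\varepsilon<\gamma/(1+\kappa m)$. No analogue of (2) is assumed: the conditions in (7) concern only parameters fixed before the run. Since the starting values are arbitrary, the learner also recovers from any finite stretch of arbitrary data, or from a change of target.

Random data have bursts of unbounded length. These are handled by a decreasing plasticity, as in stochastic approximation (Robbins and Monro 1951).

**Theorem 3** *Under assumptions 1–3, let $L$ be $d$-simple. Suppose that, conditionally on the past, each trial has the property counted in (6a) with probability at most $\varepsilon$. Suppose also that, for each $Q$ as in (6b), it has the property counted there with conditional probability at least $\gamma$. Run a panel of relaxing EDRAs satisfying (7) with $b=1$, using a fixed sequence of plasticities with $\sum_t\eta_t=\infty$ and $V=\sum_t\eta_t^2<\infty$. Then:*

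*(a) Almost surely, $L_t=L$ for all sufficiently large $t$.*

*(b) With probability at least $1-2(mN+1)e^{-1/(2V)}$, we have $L_t=L$ for all $t$ with $\eta([0,t))\ge\tau$.* ■

For example, let $0<\delta<1$ and $\eta_t=\eta_0(t+1)^{-2/3}$, with $\eta_0^{-2}=8\ln(2(mN+1)/\delta)$. Then $V\le4\eta_0^2$ and $\eta([0,t))\ge\eta_0t^{1/3}$. So with probability at least $1-\delta$, the learner is right at all times $t\ge(\tau/\eta_0)^3$.

The hypothesis on evidence is mild. There are finitely many rankings, so with exhaustive trials any fixed distribution that gives positive probability to every licit form has some $\gamma>0$, even if $L$ is infinite.

Finally, on noise-free data the panel works with the classical rule. The case $d=0$ of the next theorem contains theorem 1.

**Theorem 4** *Under assumptions 1–3, train a panel of classical EDRAs on forms of a $d$-simple language $L$. Suppose that at time $t$ no form of $L$ can trigger a further update, and that every copy satisfies (2) at that time. Then $L_t=L$. If there is no promotion and $\theta^{\rm init}=m$, then (2) always holds and the copies make at most $m(m+1)N$ updates in total.* ■

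## 5. Proofs of theorems 2, 3, and 4

The proof first assigns a *level* to each constraint of each copy and shows that the panel generates $L$ once the constraints are sorted by level. It then traps the ranking values between two barriers which force them into that order.

### 5.1. Levels and witnesses

Fix $S\in\mathscr S_d$. An *$S$-pair* is a pair $(y,z)$ such that $y\in L$ and $F(y,z)=0$ for all $F\in S$. The following construction is the recursive stratification of Tesar and Smolensky (1998), applied to the markedness constraints alone.

Let $T_0=\emptyset$. Let $T_{j+1}$ consist of the markedness constraints $M$ such that every $S$-pair for which $M$ is loser-preferring has a winner-preferring constraint in $T_j$. By induction these sets increase. They are constant once two consecutive ones agree, so $T_m=T_{m+1}$. Write $T^S$ for this set. The level of a constraint $C\notin S$ is
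$$r(C)=\begin{cases}j&\text{if }C\in T_{j+1}\setminus T_j,\ 0\le j\le m-1,\\ m&\text{if }C\in\mathscr F\setminus S,\\ m+1&\text{if }C\text{ is a markedness constraint outside }T^S.\end{cases}$$
A ranking is *$S$-sorted* if it has $S$ on top, followed by the other constraints in order of non-decreasing level.

**Lemma 1** *If $M$ is loser-preferring for an $S$-pair, then that pair has a winner-preferring constraint of level smaller than $r(M)$. Hence $L\subseteq L(Q)$ for every $S$-sorted ranking $Q$.*

*Proof.* For $M\in T^S$, the first claim is the definition of $T_{r(M)+1}$. For $M\notin T^S$, assumption 2 supplies a winner-preferring faithfulness constraint. It lies outside $S$, so it has level $m$.

It follows that $Q$ rejects no $S$-pair. Any other pair $(y,z)$ with $y\in L$ is decided in favor of $y$ by a member of $S$. ■

Let $M$ be a markedness constraint with $r(M)\ge1$. A *witness* for $M$ is an $S$-pair for which $M$ is loser-preferring and all winner-preferring constraints have level at least $r(M)-1$. The next lemma is the source of the exact noise threshold. It shows that each such constraint separately receives evidence at the full rate $\gamma$.

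**Lemma 2** *For each such $M$ there is a $d$-simple ranking $Q_{S,M}$, with $L\not\subseteq L(Q_{S,M})$, which rejects a pair $(y,z)$ with $y\in L$ if and only if that pair is a witness for $M$.*

*Proof.* Let $A=T_{r(M)-1}$. This is the set of constraints of level at most $r(M)-2$. Since $M\notin T_{r(M)}$, some $S$-pair has $M$ loser-preferring and no winner-preferring constraint in $A$. So a witness exists. Let $Q_{S,M}$ be a ranking of the shape
$$S\ \gg\ A\ \gg\ M\ \gg\ \mathscr F\setminus S\ \gg\ \text{the remaining constraints},$$
with $A$ in order of non-decreasing level. This ranking is $d$-simple.

Consider a pair $(y,z)$ with $y\in L$. If it is not an $S$-pair, then it is neither rejected nor a witness. If it is an $S$-pair and some member of $A$ distinguishes $y$ from $z$, then the highest such member is winner-preferring, by lemma 1. Again the pair is neither rejected nor a witness.

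In the remaining case, the pair is a witness exactly when $M$ is loser-preferring. It is rejected under the same condition, because if $M$ does not distinguish $y$ from $z$, then a faithfulness constraint decides for $y$ by assumption 2. Since a witness exists, $L\not\subseteq L(Q_{S,M})$. ■

Condition (6b) will be used only for these rankings $Q_{S,M}$. There are at most $mN$ of them.

### 5.2. Sorted rankings generate the target

Let $R$ be a $d$-simple ranking that generates $L$. Let $F_1\gg\dots\gg F_j$ be its faithfulness constraints outside the block. For $0\le i\le j$, put $S_i=\{F_1,\dots,F_i\}\in\mathscr S_d$. The last paragraph of the next proof adapts the symmetry argument of Magri (2013a).

**Lemma 3** *For every $x\notin L$ there is an $i$ with the following property. If a ranking $Q$ satisfies $L\subseteq L(Q)$ and places $T^{S_i}$ above $\mathscr F\setminus S_i$, then $x\notin L(Q)$.*

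*Proof.* Let $y$ be an output of $x$ under $R$. Then $y\in L$, and $y$ beats $x$ as a candidate of $x$. The decisive constraint is a markedness constraint $M$, because $F(x,x)=0$ for every $F$. By assumption 2, some faithfulness constraint lies below $M$, and therefore the whole block does. So the faithfulness constraints above $M$ form one of the sets $S_i$. Call it $S$.

Since $M$ is decisive, $F(x,y)=0$ for all $F\in S$. By assumption 3 and reversibility, $(y,x)$ is an $S$-pair.

Next, every markedness constraint $M'$ ranked at or above $M$ in $R$ belongs to $T^S$. We argue by induction from the top of $R$. Suppose that $M'$ is loser-preferring for an $S$-pair. As $R$ does not reject that pair, some winner-preferring constraint lies above $M'$. It is not in $S$, so it is a markedness constraint, and it belongs to $T^S=T_m$ by induction. Hence $M'\in T_{m+1}=T^S$. In particular, $M\in T^S$.

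Now let $Q$ be as in the statement. Let $M^*$ be the highest markedness constraint in $Q$ that distinguishes $x$ from $y$. It is ranked at or above $M$, hence above $\mathscr F\setminus S$. No member of $S$ distinguishes $x$ from $y$, whichever of the two is the underlying form. So $M^*$ is decisive for both underlying forms. Since $y\in L(Q)$, it prefers $y$. Thus $y$ beats $x$ as a candidate of $x$, and $x\notin L(Q)$. ■

Lemmas 1 and 3 together give (9).

(9) If $R_t^S$ is $S$-sorted for every $S\in\mathscr S_d$, then $L_t=L$.

### 5.3. The two barriers

Assume the hypotheses of theorem 2 and fix a copy $S$. Put $a=b+1$ and $K=(m+3)(b+2)$. By (7), $B\ge(1+\kappa m)K>a$ and $g>0$. Define

(10) $\quad\varphi(C)=\theta^{\rm init}-r(C)(B+1),\qquad u(C)=\theta^{\rm init}-r(C)(B-a).$

Consecutive levels are slightly more than one margin apart under $\varphi$, and slightly less than one margin apart under $u$.

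Write $\rho(C)$ for the resting value of $C$. Since $\theta^{\rm init}=mB$, we have $\varphi(C)\le\rho(C)$ for every $C$. Let $\theta'_t$ denote the values after steps (1a) and (1b). Step (1c) gives, for every constraint,

(11) $\quad\min\{\theta'_t+\lambda\eta_t,\ \rho\}\le\theta_{t+1}\le\max\{\theta'_t-\mu\eta_t,\ \rho\},\qquad\theta_{t+1}\le\theta'_t+\lambda\eta_t.$

The lower barrier extends Tesar and Smolensky's (1998) bound on how far a constraint can be demoted. In both barriers, the slack follows a recursion of the kind used for queues by Lindley (1952).

**Lemma 4** *If $\eta([0,t))\ge\Delta/(\lambda-\varepsilon)$, then $\theta_t(C)\ge\varphi(C)-b$ for every $C$.*

*Proof.* Let $\nu_t=1$ if $y_t\notin L$, and $\nu_t=0$ otherwise. Define
$$q_0=\Delta,\qquad q_{t+1}=\max\{0,\ q_t+(\nu_t-\lambda)\eta_t\}.$$
We show by induction that $\theta_t\ge\varphi-q_t$. This holds at $t=0$ because $\varphi\le\rho$.

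Suppose that $\nu_t=0$ and $M\in D_t$. By lemma 1, the pair that puts $M$ in $D_t$ has a winner-preferring constraint $C$ with $r(C)<r(M)$. So
$$\theta_t(M)\ge\theta_t(C)-B\ge\varphi(C)-q_t-B\ge\varphi(M)-q_t+1.$$
As $\eta_t\le1$, the demotion leaves $M$ at or above $\varphi(M)-q_t$. If instead $\nu_t=1$, no constraint is demoted by more than $\eta_t$. In both cases $\theta'_t\ge\varphi-q_t-\nu_t\eta_t$. By (11) and $\rho\ge\varphi$, we get $\theta_{t+1}\ge\varphi-q_{t+1}$.

Now let $s\le t$ be the last time with $q_s=0$, or let $s=0$ if there is none. By (6a),
$$q_t=q_s+\sum_{v\in[s,t)}(\nu_v-\lambda)\eta_v\le q_s+b-(\lambda-\varepsilon)\,\eta([s,t)).$$
Either $q_s=0$, or $s=0$ and $q_s=\Delta$. In both cases $q_t\le b$. ■

For the upper barrier, define

(12) $\quad h_0=\Delta+(m+1)B,\qquad h_{t+1}=\max\{0,\ h_t+P_t-g\eta_t\}.$

**Lemma 5** *For all $t$ and $C$, we have $\theta_t(C)\le u(C)+h_t+a$.*

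*Proof.* Write $e_t(C)=\theta_t(C)-u(C)-h_t$. Then $e_0(C)\le0$, because $\theta_0(C)\le\theta^{\rm init}+\Delta$ and $r(C)\le m+1$.

First let $C$ be a faithfulness constraint or a markedness constraint of level $0$. Then $\rho(C)\le u(C)$. If $e_t(C)\le0$, then (11) and $g\le\mu$ give
$$\theta_{t+1}(C)\le\max\{u(C)+h_t+P_t-g\eta_t,\ u(C)\}=u(C)+h_{t+1}.$$
So $e_t(C)\le0$ at all times.

Every other constraint is a markedness constraint $M$ with $r(M)\ge1$. Let $\chi_v=1$ if $M\in D_v$, and $\chi_v=0$ otherwise. We have
$$\theta_{v+1}(M)\le\theta_v(M)-\chi_v\eta_v+P_v+\lambda\eta_v,\qquad h_{v+1}\ge h_v+P_v-g\eta_v.$$
Subtracting, and using $\lambda+g\le\gamma$, gives

(13) $\quad e_{v+1}(M)\le e_v(M)+(\gamma-\chi_v)\eta_v.$

We prove $e_t(M)\le a$ by induction on $t$, assuming the lemma for all constraints at all earlier times. We may suppose $e_t(M)>0$. Let $s<t$ be the last time with $e_s(M)\le0$. By (13), $e_{s+1}(M)\le1$.

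Let $I=[s+1,t)$. Suppose that a trial $v\in I$ contains a witness $(y_v,z)$ for $M$. A witness is an $S$-pair, so the copy does not discard it. Each constraint $C$ that is winner-preferring for it has $r(C)\ge r(M)-1$, and thus $u(C)\le u(M)+B-a$. By the induction hypothesis and $e_v(M)>0$,
$$\theta_v(C)\le u(C)+h_v+a\le u(M)+h_v+B<\theta_v(M)+B.$$
Hence $M\in D_v$. Lemma 2 and (6b) now yield $\sum_{v\in I}\chi_v\eta_v\ge\gamma\,\eta(I)-b$. Summing (13) over $I$ gives $e_t(M)\le1+b=a$. ■

It remains to show that promotion cannot keep the slack $h_t$ large. The reason is that promotion must be paid for by demotion, and lemma 4 limits how far the constraints can fall.

**Lemma 6** *If $\eta([0,t))\ge\tau$, then $h_t\le\kappa mK$.*

*Proof.* Let $\sigma_v$ be the sum of the values of the markedness constraints at time $v$. Then
$$\sigma_{v+1}\le\sigma_v-\eta_v|D_v|+P_v+m\lambda\eta_v.$$
The bound in (1b) is equivalent to $P_v\le\kappa(\eta_v|D_v|-P_v)$. Therefore

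(14) $\quad P_v\le\kappa(\sigma_v-\sigma_{v+1})+\kappa m\lambda\eta_v.$

Let $s\le t$ be the last time with $h_s=0$, or let $s=0$ if there is none. Then $h_t=h_s+\sum_{v\in[s,t)}(P_v-g\eta_v)$. Apply lemma 5 at time $s$ and lemma 4 at time $t$. For each markedness constraint $M$, they give
$$\theta_s(M)-\theta_t(M)\le h_s+a+b+r(M)(a+1)\le h_s+K.$$
So $\sigma_s-\sigma_t\le m(h_s+K)$. Summing (14) over $[s,t)$, we obtain
$$h_t\le\kappa mK+(1+\kappa m)h_s-(g-\kappa m\lambda)\,\eta([s,t)).$$
If $h_s=0$, the claim follows from $\kappa m\lambda<g$. Otherwise $s=0$, and it follows from (8) and (12). ■

### 5.4. Completing the proofs

*Proof of theorem 2.* Let $\eta([0,t))\ge\tau$. In any copy $S$, take two constraints with $r(C)=j<r(C')$, so that $j\le m$. Lemmas 4–6 give
$$\theta_t(C)\ge\theta^{\rm init}-j(B+1)-b,\qquad\theta_t(C')\le\theta^{\rm init}-(j+1)(B-a)+a+\kappa mK.$$
Since $m+b+(m+2)a=K-4$, it follows that
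$$\theta_t(C)-\theta_t(C')\ge B-(K-4)-\kappa mK\ge4.$$
Thus every $R^S_t$ is $S$-sorted, however ties are broken. By (9), $L_t=L$. ■

*Proof of theorem 3.* The proof of theorem 2 uses (6) for at most $mN+1$ properties of trials: the one in (6a), and those in (6b) for the rankings $Q_{S,M}$. Let $\xi_v$ be the indicator that trial $v$ has a given one of these properties, and put
$$X_t=\sum_{v<t}\eta_v\big(\xi_v-\mathbb E[\xi_v\mid\text{past}]\big).$$
If $|X_t-X_s|\le1$, then the corresponding inequality in (6) holds on $[s,t)$ with $b=1$.

The martingale $X_t$ satisfies $\mathbb E X_t^2\le V$, so it converges almost surely. Hence, almost surely, there is a time after which all the required inequalities hold on all intervals. Theorem 2 allows arbitrary starting values, so its proof applies to the run from that time on. Since $\sum_t\eta_t=\infty$, this proves (a).

Given the past, the increment $X_{v+1}-X_v$ lies in an interval of length $\eta_v$. The maximal form of the Azuma–Hoeffding inequality (Hoeffding 1963) therefore gives $\Pr(\sup_t|X_t|>x)\le2e^{-2x^2/V}$. Take $x=1/2$ and a union bound over the martingales. Outside an event of probability at most $2(mN+1)e^{-1/(2V)}$, the required inequalities hold from time $0$. This proves (b). ■

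*Proof of theorem 4.* Fix a copy $S$. We claim that $\theta_v(M)\ge\theta^{\rm init}-r(M)$ for all $M\in T^S$ and all times $v$. This holds initially. When $M\in T^S$ is demoted, lemma 1 provides a winner-preferring constraint $C$ of smaller level, so $C\in T^S$. By induction,
$$\theta_v(M)\ge\theta_v(C)\ge\theta^{\rm init}-r(M)+1$$
before the demotion. This proves the claim.

Levels in $T^S$ are at most $m-1$, so by (2) the ranking $R_t^S$ places $T^S$ above $\mathscr F\setminus S$. A rejected pair $(y,z)$ with $y\in L$ would trigger an update, so $L\subseteq L(R^S_t)$. Lemma 3 now gives $L_t=L$.

Without promotion and with $\theta^{\rm init}=m$, each faithfulness constraint $F\notin S$ stays at $0=\theta^{\rm init}-r(F)$. The same induction then covers all markedness constraints. Each of them is therefore demoted at most $m+1$ times in each copy. ■

### 5.5. Recovering a single ranking

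For $d\ge1$, the hypothesis (5) is an intersection of OT languages. Once the copies are sorted, a single ranking that generates $L$ can be assembled from them. The set $T^S$ can be read off copy $S$, as the set of markedness constraints above $\mathscr F\setminus S$.

Take any sequence $F_1,\dots,F_j$ of at most $d$ distinct reversible constraints, and put $S_i=\{F_1,\dots,F_i\}$. Form a ranking $Q$ by listing
$$T^{S_0},\ F_1,\ T^{S_1},\ \dots,\ F_j,\ T^{S_j},\ \mathscr F\setminus S_j,\ \text{the remaining constraints}.$$
Here each $T^{S_i}$ is ordered as in $R_t^{S_i}$, and constraints already listed are skipped.

Suppose that $Q$ rejects a pair $(y,z)$ with $y\in L$. By assumption 2, the decisive constraint $M$ was listed with some $T^{S_i}$. Every constraint above $M$ in $R_t^{S_i}$ is also above it in $Q$. So $R_t^{S_i}$ rejects the pair too, contrary to lemma 1.

Hence $L\subseteq L(Q)$ for every sequence. For the sequence taken from the target ranking, lemma 3 gives $L(Q)=L$. So $L$ is the least of these languages. When the set of forms is finite, a ranking that generates it can be selected by direct comparison, with no further data.

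## 6. Limits on any learner

The bounds in this section apply to learners with unlimited memory and computing time. A learner *identifies* a finite language $L$ if its hypothesis eventually stays equal to $L$ on every stream of forms of $L$ in which each of them recurs forever. A *mistake* is a trial whose form lies outside the current hypothesis.

**Theorem 5** *Each of the following holds in some finite typology satisfying assumptions 1–3.*

*(a) For $0<\gamma\le\varepsilon\le1$, one and the same stream is $(\varepsilon,\gamma,1)$-adequate for two different $\mathscr F$-simple languages. So no learner succeeds on all adequate streams.*

*(b) For $k\ge2$ and $d\le k-1$, with $m=k-1$ and all faithfulness constraints reversible, every deterministic learner that identifies all $d$-simple languages makes at least $N/2-1$ mistakes on some noise-free stream for one of them.*

*(c) For even $m$, with just two faithfulness constraints, both irreversible, every deterministic learner that identifies all languages makes at least $2^{m/2}-1$ mistakes on some noise-free stream.* ■

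Part (a) shows that the threshold $\varepsilon<\gamma$ of theorem 2 is exact. With exhaustive trials, every mistake triggers an update, so part (b) matches the bound of theorem 4 up to a factor of order $m^2$. Part (c) shows that no such bound survives if reversibility is dropped.

*Proof.* (a) Use the typology (3), with exhaustive trials and unit plasticity. Present [ba] at trial $t$ if $\lfloor\gamma(t+1)\rfloor>\lfloor\gamma t\rfloor$, and present [pa] otherwise. The number of occurrences of [ba] in any interval $I$ is within $1$ of $\gamma|I|$.

For the target $\{\text{pa}\}$, these occurrences are admissible noise, and (6b) is vacuous. For the target $\{\text{pa},\text{ba}\}$, there is no noise, and they supply the evidence required by (6b).

(b) We use a standard chain argument, in the style of Gold (1967). Suppose a learner identifies finite languages $L_1\subsetneq\dots\subsetneq L_J$. Cycle through $L_1$ until the hypothesis is $L_1$. Then present a form of $L_2\setminus L_1$, cycle through $L_2$ until the hypothesis is $L_2$, and so on. Each phase must end, since otherwise the learner would fail to identify the language of that phase. This forces $J-1$ mistakes on a stream for $L_J$.

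To build a chain, let $n=k-1$. For each $\alpha\in\{0,1\}^n$, take two forms $x_\alpha$ and $y_\alpha$, each with candidate set $\{x_\alpha,y_\alpha\}$. For $1\le i\le n$, the only violations are the following single violations:

- $M_i$ is violated by $x_\alpha$ when $\alpha_i=1$.
- $F_i$ is violated by both unfaithful mappings between $x_\alpha$ and $y_\alpha$ when $\alpha_i=0$.
- $F_0$ is violated by every unfaithful mapping.

Assumptions 2 and 3 and reversibility are clear. For assumption 1, suppose a form is mapped to its partner. Then the highest markedness constraint that distinguishes the two prefers the partner. The partner is therefore mapped to itself.

For $\beta\in\{0,1\}^n$, let $R_\beta$ have in position $i\le n$ the constraint $F_i$ if $\beta_i=1$, and $M_i$ if $\beta_i=0$. The other faithfulness constraints come next, and the other markedness constraints come last. Every $y_\alpha$ is licit.

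For the underlying form $x_\alpha$, the constraint in position $i$ distinguishes the two candidates exactly when $\alpha_i\ne\beta_i$. It then prefers $x_\alpha$ exactly when $\alpha_i<\beta_i$. If $\alpha=\beta$, a faithfulness constraint decides for $x_\alpha$. So $x_\alpha\in L(R_\beta)$ if and only if $\alpha\le\beta$ lexicographically, and the languages $L(R_\beta)$ form a strict chain.

If $\beta$ has at most $d$ ones, then $R_\beta$ is $d$-simple. The number of such $\beta$ is
$$\sum_{i\le d}\binom{k-1}{i}\ge\frac12\sum_{i\le d}\binom ki=\frac N2.$$

(c) Let $n=m/2$, and keep the forms and the constraints $M_i$. Replace $F_i$, for $i\ge1$, by a markedness constraint $M_i'$ which is violated by $y_\alpha$ when $\alpha_i=0$. Replace $F_0$ by two constraints: MAX, violated by each mapping $x_\alpha\to y_\alpha$, and DEP, violated by each mapping $y_\alpha\to x_\alpha$. Assumptions 1–3 hold as before.

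Let $R_\beta$ begin with DEP. For $i=1,\dots,n$, continue with $M'_i$ if $\beta_i=1$ and with $M_i$ otherwise. Then list MAX, followed by the rest. Again every $y_\alpha$ is licit, and $x_\alpha$ is licit exactly when $\alpha\le\beta$. This gives a chain of $2^n$ languages. ■

## 7. Conclusions

The restrictiveness of error-driven ranking need not rest on clean data, on a favorable initial state, or on a hypothesis about how high the faithfulness constraints climb. Under assumptions 1–3, a suitably tuned margin and relaxation rate let a single ranking vector learn any $\mathscr F$-simple pattern exactly. Without promotion, this works whenever noise is rarer than evidence, and no learner can guarantee more. Separating noise from positive evidence by frequency is an old idea for conjunctions (Valiant 1985, Kearns and Li 1993). Lemmas 2 and 5 show that it can be done without loss in a constraint hierarchy, where the evidence against one constraint depends on the ranking of the others.

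A panel of $N$ ranking vectors extends the guarantee to $d$-simple patterns, and thus to the whole typology when faithfulness is reversible. Its size is polynomial in $k$ for fixed $d$ but exponential in general, in keeping with the intractability of the unrestricted problem (Magri 2013b).

Three limitations remain. First, the relaxation rate must be placed between the rate of noise and the rate of evidence. The example in theorem 5(a) shows that some such prior choice is unavoidable. Second, the threshold is proved optimal only without promotion, and I do not know whether the factor $1+\kappa m$ lost with promotion is necessary. Third, relaxation draws promoted faithfulness constraints back to rest, so their relative ranking is handled by the panel and not by promotion. It remains open which patterns beyond the $\mathscr F$-simple ones a single ranking vector can learn from noisy data.
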